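# A COUNTING PROOF OF THE MARGIN BOUND FOR NEURAL NETWORKS WITH INPUT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choe, Koh and Lee used the PAC-Bayesian framework to bound the error of a ReLU network on noisy inputs by its margin loss on a clean training set. We give a short proof of their bound whose only probabilistic tool is Hoeffding's inequality. Rank-one matrices from a fixed finite set are subtracted from each layer until the remainder is small. The Frobenius norm limits the number of subtractions, and a union bound finishes the proof. The resulting bound has explicit constants, holds for all margins at once, and contains no logarithm of the depth, width or sample size. We also make precise the conditions under which the published statement is valid.

## 1. Introduction

A classifier trained on clean data is often applied to inputs that carry noise. A large margin should absorb small noise, and a generalization bound should show this. Choe et al. [4, Theorem 3.3] gave such a bound for a ReLU network $f_{\mathbf w}$ with $d$ layers $W_1,\dots,W_d$ and width $h$, whose inputs lie in the ball of radius $B$ in $\mathbb R^n$. With probability at least $1-\delta$ over $m$ training examples, the error of $\tilde f_{\mathbf w}(\mathbf x)=f_{\mathbf w}(\mathbf x+\mathbf u)$ under a small noise $\mathbf u$ satisfies

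$$L_0(\tilde f_{\mathbf w})\le \hat L_\gamma(f_{\mathbf w})+\mathcal O\left(\sqrt{\frac{B^2d^2(h\ln dh+n)M+\ln\frac{dm}{\delta}}{m\gamma^2}}\right),\tag{1}$$

where $\hat L_\gamma$ is the empirical margin loss and

$$R=\prod_{i=1}^d\|W_i\|_2,\qquad M=R^2\sum_{i=1}^d\frac{\|W_i\|_F^2}{\|W_i\|_2^2}.$$

The difficulty is that (1) must hold for all weights simultaneously, since the weights are chosen after the sample is seen. This theorem is our subject. We do not treat the separate result of [4] on linear classifiers.

The proof in [4] follows Neyshabur et al. [8], who dealt with noiseless inputs. It adds Gaussian noise to the weights and controls that noise by a random matrix inequality. It then conditions the posterior on a good event, estimates a Kullback–Leibler divergence, and applies the PAC-Bayesian theorem over a grid of priors. Xiao et al. [12] carried this method over to adversarial attacks, and Yi et al. [13] extended it to anisotropic posteriors. Bartlett et al. [2] and Shamir [10] obtained bounds with a better dependence on the width by longer arguments, based on random sparsification and the entropy integral.

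The simplest earlier argument we know, and the closest to ours, is that of Arora et al. [1, Section 2.2]. They truncate the singular value decomposition of each layer, round the low-rank factors, and count parameters. The rounding is only indicated there. It costs a logarithm of the precision for each parameter, and the bound is stated up to logarithmic factors.

We keep their idea of counting, but replace truncation and rounding by a single greedy subtraction. The error made in one step stays in the remainder, where later steps correct it. One coarse set of rank-one matrices therefore serves for every accuracy, and there is no rounding error to analyze. The whole proof consists of Lemma 2.1 and Theorem 2.2, and it gives (1) with $\max(h,n)$ in place of $h\ln dh+n$.

The subtraction is the device of Frieze and Kannan [5] for cut decompositions, and it is related to Novikoff's analysis of the perceptron [9]. The net of the sphere used with it is standard [11, Chapter 4]. The covering estimate implied by Lemma 2.1 is also known; see Hinrichs et al. [6]. Rescaling the layers and comparing networks layer by layer come from [8], and the weighted union bound is a form of Occam's razor [3]. Our contribution is to combine these into a complete elementary proof of (1).

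Read literally, the printed statement in [4] is false, and three points must be understood.

- It says "any $\mathbf u$", but the noise must be small, as is assumed in equations (9)–(11) of [4].
- It omits the square on $\|W_i\|_F$ in $M$. The square is present in the first line of its proof, and we have restored it above.
- Dividing the confidence term by $\gamma^2$ is harmless for $\gamma\le1$, but is not valid when $\gamma$ and $1/\delta$ are both large.

Remark 2.5 gives a counterexample for each point. Theorem 2.2 itself covers every noise, every $\gamma$ and every $\delta$.

### 1.1. Preliminaries

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The training set consists of $m$ independent examples from a distribution $\mathcal D$. For an event $E$, let $\hat{\mathcal D}(E)$ be the fraction of training examples in $E$. We use one outside result.

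**Theorem 1.1** (Hoeffding [7])**.** *For a fixed event $E$ and $\epsilon>0$, the probability that $\mathcal D(E)>\hat{\mathcal D}(E)+\epsilon$ is at most $e^{-2m\epsilon^2}$.*

### 1.2. Outline of the paper

Section 2 describes the model, and Section 2.1 proves the bound. Section 2.2 discusses Gaussian noise and the necessity of the hypotheses. Section 2.3 applies the same proof to adversarial examples.

## 2. Neural networks for multi-class classification

An example is a pair $(\mathbf x,y)$ with $\mathbf x\in\mathbb R^n$, $\|\mathbf x\|_2\le B$ and $y\in\{1,\dots,k\}$, where $k\ge2$. The network is

$$f_{\mathbf w}(\mathbf x)=W_d\,\phi(W_{d-1}\cdots\phi(W_1\mathbf x))\in\mathbb R^k,$$

where $\phi$ is the ReLU and each $W_i$ is a nonzero matrix with at most $h$ rows. The map $\phi$ is positively homogeneous and $1$-Lipschitz, so $f_{\mathbf w}(0)=0$ and $f_{\mathbf w}$ is $R$-Lipschitz.

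Put $N=\max(h,n)$. After padding with zeros, we regard all layers as $N\times N$ matrices and read the output from the first $k$ coordinates. This changes neither the function nor any norm.

**Margin loss function.** The margin of an output $\mathbf z\in\mathbb R^k$ is $\mu(\mathbf z,y)=\mathbf z[y]-\max_{j\ne y}\mathbf z[j]$. It is positively homogeneous in $\mathbf z$, and

$$|\mu(\mathbf z,y)-\mu(\mathbf z',y)|\le2\|\mathbf z-\mathbf z'\|_\infty\le 2\|\mathbf z-\mathbf z'\|_2.\tag{2}$$

The empirical margin loss $\hat L_\gamma(f_{\mathbf w})$ is the fraction of training examples with $\mu(f_{\mathbf w}(\mathbf x),y)<\gamma$.

**Input perturbation.** The noise $\mathbf u\in\mathbb R^n$ may be fixed or random. It may depend on the network and on the test example $(\mathbf x,y)\sim\mathcal D$. We set

$$L_0(\tilde f_{\mathbf w})=\Pr_{\mathbf x,y,\mathbf u}\big[\mu(f_{\mathbf w}(\mathbf x+\mathbf u),y)\le0\big].$$

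In both losses, ties are counted in the way least favorable to the bound, so the results hold under either convention.

### 2.1. Generalization bound with input noise

We first approximate a single layer.

**Lemma 2.1.** *There is a set $\mathcal A$ of at most $81^N$ matrices such that every $N\times N$ matrix $W$ is within spectral distance $2$ of a sum of at most $\|W\|_F^2$ members of $\mathcal A$, repetitions allowed.*

*Proof.* Let $U$ be a maximal set of unit vectors in $\mathbb R^N$ with pairwise distances greater than $1/4$. The balls of radius $1/8$ around these vectors are disjoint and lie in a ball of radius $9/8$, so $|U|\le9^N$. Put $\mathcal A=\{ab^T:a,b\in U\}$.

Suppose that $\|X\|_2>2$, and take unit vectors $a_0,b_0$ with $a_0^TXb_0=\|X\|_2$. By maximality, there are $a,b\in U$ within $1/4$ of $a_0,b_0$, respectively. Replacing $a_0$ by $a$ and then $b_0$ by $b$ loses at most $\|X\|_2/4$ each time. Hence $a^TXb\ge\|X\|_2/2>1$, and

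$$\|X-ab^T\|_F^2=\|X\|_F^2-2a^TXb+1<\|X\|_F^2-1.$$

Start from $X=W$ and repeat this subtraction as long as $\|X\|_2>2$. The process stops after at most $\|W\|_F^2$ steps. □

A layer is thus described approximately by a short list of members of $\mathcal A$. The bound follows by counting lists.

**Theorem 2.2.** *Let $0<\delta<1$. With probability at least $1-\delta$ over the training set, the following holds simultaneously for all weights $\mathbf w$, all $\gamma>0$ and all noises $\mathbf u$:*

$$L_0(\tilde f_{\mathbf w})\le\hat L_\gamma(f_{\mathbf w})+\tau+\frac{60\,dB\sqrt{NM}}{\gamma\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}},\tag{3}$$

*where*

$$\tau=\Pr\big[\|f_{\mathbf w}(\mathbf x+\mathbf u)-f_{\mathbf w}(\mathbf x)\|_\infty>\gamma/4\big]\le\Pr\big[R\|\mathbf u\|_2>\gamma/4\big].$$

*Proof.* **Counting.** A *code* $c$ consists of an integer $q\ge1$ and $d$ nonempty finite lists of members of $\mathcal A$. Its size $s(c)$ is $q$ plus the total length of the lists. Let $A_i$ be the sum of the $i$-th list, and let $f_{\mathbf a}$ be the network with layers $A_1,\dots,A_d$. Define

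$$g_c=\frac{f_{\mathbf a}}{dBq^{d-1}},\qquad E_c=\{(\mathbf x,y):\mu(g_c(\mathbf x),y)<17\}.$$

These events do not depend on the sample. Since $81e^{-6}<1/2$,

$$\sum_c e^{-6Ns(c)}\le\Big(\sum_{q\ge1}e^{-6Nq}\Big)\Big(\sum_{t\ge1}(81e^{-6})^{Nt}\Big)^d\le1.$$

Apply Theorem 1.1 to each $E_c$ with failure probability $\delta e^{-6Ns(c)}$. With probability at least $1-\delta$, every code satisfies

$$\mathcal D(E_c)\le\hat{\mathcal D}(E_c)+\sqrt{\frac{6Ns(c)+\ln(1/\delta)}{2m}}.\tag{4}$$

Fix a training set for which this holds.

**Coding a network.** Let $\mathbf w$ and $\gamma$ be given. If $\gamma>2BR$, then $\hat L_\gamma(f_{\mathbf w})=1$ by (2), and (3) is trivial. Otherwise put

$$q=\left\lceil\frac{22\,dBR}{\gamma}\right\rceil,\qquad\lambda=\frac{q}{dBR},\qquad\text{so that}\quad q\ge11d\quad\text{and}\quad22\le\lambda\gamma\le24.$$

Apply Lemma 2.1 to each rescaled layer $W_i'=qW_i/\|W_i\|_2$. The lists obtained are nonempty because $\|W_i'\|_2=q>2$. Together with $q$, they form a code $c$ with $\|W_i'-A_i\|_2\le2$ for all $i$. As $M\ge R^2$, its size satisfies

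$$s(c)\le q+\frac{q^2M}{R^2}\le\frac{2q^2M}{R^2}\le2\Big(\frac{24\,dB}{\gamma}\Big)^2M.\tag{5}$$

By homogeneity, the network with layers $W_i'$ is $(q^d/R)f_{\mathbf w}$. Replace its layers by the $A_i$ one at a time. Every layer involved has norm at most $q+2$, so for $\|\mathbf x\|_2\le B$ each replacement moves the output by at most $2B(q+2)^{d-1}$. Adding the $d$ changes and dividing by $dBq^{d-1}$ gives

$$\|\lambda f_{\mathbf w}(\mathbf x)-g_c(\mathbf x)\|_2\le2(1+2/q)^{d-1}\le2e^{2/11}<5/2.\tag{6}$$

**Comparing margins.** By (2) and (6), the margins of $\lambda f_{\mathbf w}$ and $g_c$ differ by less than $5$. Since $\lambda\gamma/2+5\le17\le\lambda\gamma-5$,

$$\mu(f_{\mathbf w}(\mathbf x),y)\le\gamma/2\quad\Longrightarrow\quad(\mathbf x,y)\in E_c\quad\Longrightarrow\quad\mu(f_{\mathbf w}(\mathbf x),y)<\gamma.\tag{7}$$

If $\mathbf x+\mathbf u$ is misclassified and the noise moves no output coordinate by more than $\gamma/4$, then the first condition in (7) holds by (2). Therefore

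$$L_0(\tilde f_{\mathbf w})\le\tau+\mathcal D(E_c),\qquad\hat{\mathcal D}(E_c)\le\hat L_\gamma(f_{\mathbf w}).$$

Now (4) and (5) give (3), because $6\cdot24^2<60^2$. The stated bound on $\tau$ holds because $f_{\mathbf w}$ is $R$-Lipschitz. □

To recover (1), recall the noise level of [4]. Equations (9)–(11) there, with (9) used as an equality as in that proof, say that

$$\sigma_u=\frac{\gamma}{4eR\,(\sqrt{2h\ln8dh}+2\sqrt n)},\qquad\|\mathbf u\|_2\le2\sigma_u\sqrt n.\tag{8}$$

In particular, $R\|\mathbf u\|_2\le\gamma/(4e)$.

**Corollary 2.3** ([4, Theorem 3.3])**.** *With probability at least $1-\delta$, for all $\mathbf w$, all $\gamma>0$ and every noise with $R\|\mathbf u\|_2\le\gamma/4$, in particular every noise satisfying (8),*

$$L_0(\tilde f_{\mathbf w})\le\hat L_\gamma(f_{\mathbf w})+\mathcal O\left(\sqrt{\frac{B^2d^2(h\ln dh+n)M}{m\gamma^2}+\frac{\ln(1/\delta)}{m}}\right)$$

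*with an absolute constant. If $\gamma\le1$ or $\ln(1/\delta)\le d^3N$, the bound also holds in the exact form (1).*

*Proof.* In (3) we have $\tau=0$, and $N\le2(h\ln dh+n)$ because $h\ge k\ge2$. This proves the first claim.

If $\gamma\le1$, then $\ln(1/\delta)\le\gamma^{-2}\ln(dm/\delta)$, which gives (1). If $\ln(1/\delta)\le d^3N$, we may assume $\gamma\le2BR$ as before. Then $M\ge dR^2$ gives $\ln(1/\delta)\le4B^2d^2NM/\gamma^2$, so the first term absorbs the second. □

### 2.2. Gaussian noise and the hypotheses

The theorem also applies to Gaussian noise without the norm restriction in (8).

**Corollary 2.4.** *If $\mathbf u\sim\mathcal N(0,\sigma_u^2I)$ with $\sigma_u$ as in (8), then (3) holds with $\tau\le(8dh)^{-3h}e^{-7n}$.*

*Proof.* The variable $Z=\|\mathbf u\|_2^2/\sigma_u^2$ satisfies $\mathbb E\,e^{Z/4}=2^{n/2}$. If $R\|\mathbf u\|_2>\gamma/4$, then $Z>e^2(2h\ln8dh+4n)$. Markov's inequality gives $\tau\le2^{n/2}(8dh)^{-e^2h/2}e^{-e^2n}$. Finally, $e^2/2>3$ and $e^2-\frac12\ln2>7$. □

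**Remark 2.5.** None of the three qualifications in the introduction can be dropped. In the following examples, $d=1$ and $h=k=2$.

(a) *The noise.* Let $n=B=1$, let $(x,y)=(1,1)$ always, and take $f(x)=(x,0)$ and $\gamma=1/2$. The right side of (1) tends to $0$ as $m\to\infty$. However, $u=-2$ gives error $1$, and Gaussian noise of any fixed positive variance gives a positive error independent of $m$. So either a restriction on the noise or a term such as $\tau$ is needed.

(b) *The square in $M$.* Let $n=m$, $\gamma=1$ and $\mathbf u=0$. Let $\mathbf x$ be uniform on the sphere of radius $B$, with an independent uniform label. Every network has error at least $1/2$. The training inputs are almost surely linearly independent, so some matrix $W_0/B$ gives them all margin $2$, and the law of $W_0$ can be taken independent of $B$. Without the square, $B^2M$ would equal $B\|W_0\|_F$. Fixing a large $m$ and letting $B\to0$ would then contradict (1).

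(c) *The confidence term.* Let $n=B=1$, $x=1$ and $u=0$, with a uniform label. Take $\gamma=m$, $f(x)=(2\gamma x,0)$ and $\delta=2^{-m-1}$. The error is $1/2$. With probability $2^{-m}>\delta$, all training labels equal $1$, and then $\hat L_\gamma=0$. Yet the square root in (1) tends to $0$.

### 2.3. Comparison with adversarial examples

The approximation (6) holds on the whole input ball. It therefore also handles attacks of any radius $\rho$, provided the training loss is measured under the same attack. Following Xiao et al. [12], define the robust margin

$$\mu_\rho(f;\mathbf x,y)=\min_{\|\mathbf u\|_2\le\rho}\mu(f(\mathbf x+\mathbf u),y).$$

In the proof of Theorem 2.2, replace $B$ by $B+\rho$ and define $E_c$ using $\mu_\rho$. If two continuous functions on a compact set differ everywhere by less than $5$, so do their minima. Hence (7) holds for $\mu_\rho$. With probability at least $1-\delta$, for all $\mathbf w$ and $\gamma>0$, we obtain

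$$\mathcal D\big(\mu_\rho(f_{\mathbf w};\cdot)\le0\big)\le\hat{\mathcal D}\big(\mu_\rho(f_{\mathbf w};\cdot)<\gamma\big)+\frac{60\,d(B+\rho)\sqrt{NM}}{\gamma\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

The complexity term is that of [12, Theorem 1], with $N$ in place of $h\ln dh$.

## 3. Conclusion

The margin bound with input noise follows from one identity for the Frobenius norm, a layer-by-layer comparison, and a union bound. It needs no PAC-Bayesian theorem, random weights or matrix concentration.

The proof also separates the roles of noise and dimension. Noise at the level considered in [4] only uses up part of the margin. The input dimension enters (3) only as the number of columns of the first layer, so it has no effect on the complexity term when $n\le h$.

## References

[1] S. Arora, R. Ge, B. Neyshabur, and Y. Zhang, *Stronger generalization bounds for deep nets via a compression approach*, arXiv:1802.05296, 2018.

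[2] P. L. Bartlett, D. J. Foster, and M. J. Telgarsky, *Spectrally-normalized margin bounds for neural networks*, Advances in Neural Information Processing Systems 30, 6240–6249, 2017.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, *Occam's razor*, Inform. Process. Lett. **24** (1987), 377–380.

[4] H. J. Choe, H. Koh, and J. Lee, *Margin-based generalization for classifications with input noise*, J. Korean Math. Soc. **59** (2022), no. 2, 217–233.

[5] A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica **19** (1999), 175–220.

[6] A. Hinrichs, J. Prochno, and J. Vybíral, *Entropy numbers of embeddings of Schatten classes*, arXiv:1612.08105, 2016.

[7] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.

[8] B. Neyshabur, S. Bhojanapalli, and N. Srebro, *A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks*, International Conference on Learning Representations, 2018.

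[9] A. B. J. Novikoff, *On convergence proofs on perceptrons*, Proc. Symposium on the Mathematical Theory of Automata, 615–622, 1962.

[10] O. Shamir, *A sample complexity bound for deep neural networks with Frobenius and operator norm constraints*, arXiv:2612.08890, 2026.

[11] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[12] J. Xiao, R. Sun, and Z.-Q. Luo, *PAC-Bayesian spectrally-normalized bounds for adversarially robust generalization*, Advances in Neural Information Processing Systems 36, 2023.

[13] X. Yi, G. Jin, X. Huang, and S. Jin, *Towards a unified PAC-Bayesian framework for norm-based generalization bounds*, arXiv:2601.08100, 2026.
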